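# Optimal Device Ordering for Latency Constrained Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many schedulers for wireless federated learning (FL) put the devices in a list and admit a prefix of it. When the devices differ in both computation time and channel quality, the fastest sets of different sizes need not be nested, so no list may be right for every cutoff. We determine exactly what a list costs on a frequency-division uplink with Shannon rates and optimal bandwidth allocation. Every prefix of the greedy list of Shi et al. has at most $4/3$ times the latency of the fastest set of the same size, and this factor is tight. A list built by looking ahead to later deadlines reduces the factor to an algebraic number $\lambda^*=1.25913\ldots$, and no list can guarantee less. More generally, we find the exact bandwidth that a list needs for each latency factor. For the factor $1+\varepsilon$, it is $\ln(1/\varepsilon)+O(1)$ times the original bandwidth. These results rest on a convexity property of the Shannon rate: for arbitrary concave rates, the best factor is $2$.

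## I. Introduction

Federated learning (FL) trains a model on data that stay on the end devices [1]. In a wireless network, a base station (BS) schedules some devices in each round, divides the uplink among them, and waits for the last update. A larger set can save rounds, but it lengthens each one. The BS must therefore decide both how many devices to schedule and which ones.

A convenient design separates these decisions. The devices are ranked using radio and computation information, and the learning algorithm chooses where to cut the list. The scheduled set can then grow without dropping a device that has already been admitted. However, the merit of a device depends on how many others share the band. Fast computation matters most in a small set, whereas a good channel matters most in a large one. This raises the question studied here: *how close can one list come to the minimum latency for all set sizes at once?*

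Scheduling by successive admission has been studied in several forms. Devices are added greedily up to a fixed round deadline in [2]. Shi et al. [3], [4] combine greedy admission with optimal bandwidth allocation. Their algorithm repeatedly adds the device that increases the round latency least, and a convergence bound decides when to stop. It performs well in experiments, but no approximation ratio is given. A related rule with adjustable learning rates is used in [5], and the error of greedy scheduling for a data-dependent objective is measured numerically in [6]. The energy-aware problem of [7] has a scalar priority for which some prefix is exactly optimal, a property that the latency problem lacks. Nested sets are also central to [8], where training starts on the fastest devices and gradually includes slower ones, although device speeds there are not coupled through a shared band.

Another line of work studies nested solutions of combinatorial problems [9]–[12], and we borrow its notion of competitiveness. The round latency is monotone and subadditive, so the standard doubling method [10] yields a list with ratio $4$. The bounds of [11], [12] concern maximization objectives and do not apply here. To our knowledge, neither the ratio of the greedy list nor the best achievable ratio has been determined for the latency model of [3].

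We determine both. The paper contributes the following results.

- The worst-case ratio of the greedy list of [3] is exactly $4/3$.
- An efficiently computable look-ahead list has ratio $\lambda^*=1.25913\ldots$, and this is optimal among all lists.
- The same algorithm attains the entire optimal trade-off between latency and bandwidth.
- For arbitrary concave rate functions, the greedy list and the best list both have worst-case ratio $2$.

Section II gives the model and the problem. Section III states the results, Section IV works through examples, and Section V concludes. The proofs are in the appendices.

## II. System Model

We use the latency model of [3] and fix one round, in which the BS knows the computation latencies and the channels. Table I collects the notation, and $x_+=\max\{x,0\}$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal M$; $M$ | Device set; its size |
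| $B$; $S$ | Bandwidth; size of an update in bits |
| $c_i$; $\sigma_i$ | Computation latency; full-band signal-to-noise ratio (SNR) |
| $\gamma_i(t)$; $y_i(t)$ | Bandwidth share needed to finish by time $t$; its reciprocal |
| $\Gamma(\Pi,t)$ | Total share needed by the set $\Pi$ |
| $t^*(\Pi)$; $t_m^\circ$ | Latency of $\Pi$; least latency of any $m$ devices |
| $g_k$; $G_k$ | The $k$-th device of a list; its first $k$ devices |

### A. Latency Model

Device $i$ computes for time $c_i\ge0$ and then uploads $S$ bits over bandwidth $\gamma B$, which is fixed during the round. Its rate is

$$r_i(\gamma)=\gamma B\log_2(1+\sigma_i/\gamma),\qquad \sigma_i>0. \tag{1}$$

We call such a collection of devices a *Shannon system*.

The *demand* $\gamma_i(t)$ is the solution $\gamma>0$ of $c_i+S/r_i(\gamma)=t$, and is $\infty$ if there is none. Put

$$y_i(t)=1/\gamma_i(t),\qquad \Gamma(\Pi,t)=\sum_{i\in\Pi}\gamma_i(t).$$

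For nonempty $\Pi$, the function $\Gamma(\Pi,\cdot)$ is continuous with values in $(0,\infty]$. It falls from $\infty$ to $0$, strictly where it is finite. The round latency under the optimal bandwidth allocation is therefore characterized by

$$\Gamma(\Pi,t^*(\Pi))=1,\qquad t^*(\Pi)\le t\iff\Gamma(\Pi,t)\le1. \tag{2}$$

This is the equal finishing time rule of [3, Theorem 1].

### B. Problem Formulation

Let $t_m^\circ=\min_{|\Pi|=m}t^*(\Pi)$. By (2), $0<t_1^\circ<\dots<t_M^\circ$. A *list* is an ordering $(g_1,\dots,g_M)$ of $\mathcal M$, with prefixes $G_m=\{g_1,\dots,g_m\}$ and $G_0=\emptyset$.

**Definition 1.** A list is *$(\lambda,b)$-competitive* if

$$\Gamma(G_m,\lambda t_m^\circ)\le b\qquad\text{for all }m=1,\dots,M.$$

It is *$\lambda$-competitive* if this holds with $b=1$, that is, if $t^*(G_m)\le\lambda t_m^\circ$ for all $m$.

Thus, given bandwidth $bB$, every prefix finishes within $\lambda$ times the best latency that its size allows with bandwidth $B$. We seek all pairs $(\lambda,b)$ for which every Shannon system has a $(\lambda,b)$-competitive list.

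## III. Device Ordering and Its Worst-Case Latency

### A. Bandwidth Demand

For a single known $m$, the problem is easy. By (2), $t_m^\circ\le t$ exactly when the $m$ smallest demands at time $t$ sum to at most $1$, so bisection finds $t_m^\circ$. Bisection on the deadline and selection by least demand are both standard [3], [6]. The difficulty for a list is that the order of the demands changes with $t$.

Our lower bounds use *linear systems*, in which device $i$ finishes at time $c_i+s_i/\gamma$ for some $s_i>0$. In such a system, $y_i(t)=(t-c_i)_+/s_i$.

**Lemma 1.**

(a) *In a Shannon system, each $y_i$ is convex on $[0,\infty)$ and $y_i(0)=0$. Consequently, $t\gamma_i(t)$ is nonincreasing for $t>0$.*

(b) *Every linear system is a limit of Shannon systems on the same devices, indexed by $H\to\infty$, in the following sense. For every nonempty $\Pi$, the latency of $\Pi$ converges to $t^*(\Pi)$, and $\Gamma^H(\Pi,t_H)\to\Gamma(\Pi,t)$ in $(0,\infty]$ whenever $t_H\to t$.*

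*Proof:* Appendix A. ∎

The upper bounds in Theorems 1–3 use only (2) and part (a). They therefore also hold when the devices have different update sizes.

### B. Analysis of the Greedy List

The *greedy list* of [3, Algorithm 2] is defined by

$$g_k\in\arg\min_{i\notin G_{k-1}}t^*(G_{k-1}\cup\{i\}),$$

with ties broken arbitrarily. We treat it as a member of a larger family.

**Definition 2.** A list is *driven by the deadlines* $a_1<\dots<a_M$ if, for every $k$, we have $a_k\ge t_k^\circ$ and $g_k$ minimizes $\gamma_i(a_k)$ over $i\notin G_{k-1}$.

This minimum is finite, because an optimal set of size $k$ contains a device outside $G_{k-1}$. The greedy list is driven by $a_k=t^*(G_k)$. Indeed, if $\gamma_i(a_k)<\gamma_{g_k}(a_k)$ for some $i\notin G_{k-1}$, then (2) gives $t^*(G_{k-1}\cup\{i\})<a_k$, contrary to the greedy choice.

The next lemma summarizes any such list by one convex piecewise linear function $N$. Part (a) relates $N$ to the demands of the listed devices, and part (b) relates it to the optimal sets.

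**Lemma 2.** *Consider a list driven by deadlines $a_k$. Fix $m$, choose the time unit so that $a_m=1$, and set $a_0=0$. For $1\le k\le m$, define*

$$w_k=\gamma_{g_k}(1),\qquad \bar w_k=\max_{k\le j\le m}w_j,\qquad \alpha_k=w_k/\bar w_k,$$

*and let $\bar w_{m+1}=0$. There exist $p_0>0$ and $p_1,\dots,p_{m-1}\ge0$ such that*

$$N(t)=\sum_{j=0}^{m-1}p_j\frac{(t-a_j)_+}{1-a_j},\qquad L_k=\sum_{j=0}^{k-1}p_j \tag{3}$$

*have the following properties for $1\le k\le m$:*

(a) $\bar w_kL_k\le1$;

(b) *if $\bar w_k>\bar w_{k+1}$, then $\sum_{j=1}^k\alpha_j\le N(t_k^\circ)$.*

*Proof:* Appendix B. ∎

**Theorem 1.** *In every Shannon system, the greedy list satisfies $t^*(G_m)<\frac43t_m^\circ$ for all $m$. No smaller constant is valid for all Shannon systems.*

*Proof:* Appendix C. ∎

In the worst case, the greedy list starts with a device that computes quickly but has a poor channel. That device goes on to occupy half of the band. This suggests comparing the devices at a later deadline than the current one.

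### C. Device Ordering Algorithm

Algorithm 1 fills position $k$ with the device that needs the least bandwidth at the latest deadline allowed for that position.

> **Algorithm 1: Look-Ahead List** (parameter $\lambda>1$)
>
> 1. Set $G_0\gets\emptyset$.
> 2. For $k=1,\dots,M$:
>    - compute $t_k^\circ$ and set $a_k\gets\lambda t_k^\circ$;
>    - choose $g_k\in\arg\min_{i\notin G_{k-1}}\gamma_i(a_k)$;
>    - set $G_k\gets G_{k-1}\cup\{g_k\}$.
> 3. Return $(g_1,\dots,g_M)$.

The algorithm performs $M$ bisections, each with $M$ demand evaluations per step.

To describe its performance, call $x=(x_1,\dots,x_{n+1})$ a *grid* if $0=x_1<\dots<x_{n+1}=1$. Define

$$\Phi_\lambda(x)=\sum_{l=1}^n\frac{(x_{l+1}/\lambda-x_l)_+}{1-x_l},\qquad \Lambda(\lambda)=\sup_x\Phi_\lambda(x), \tag{4}$$

where the supremum is over grids of all lengths.

**Theorem 2.** *Let $\lambda>1$.*

(a) *In every Shannon system, Algorithm 1 returns a $(\lambda,\Lambda(\lambda))$-competitive list.*

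(b) *For every $b<\Lambda(\lambda)$, some Shannon system has no $(\lambda,b)$-competitive list.*

*Proof:* Appendix D. ∎

The proof of (a) gives $\Gamma(G_m,a_m)\le\Lambda(\lambda)$ for any strictly increasing deadlines $a_k\ge\lambda t_k^\circ$. Rounding the bisection results upward therefore increases the latency factor only by the relative rounding error.

We next evaluate the trade-off. The polynomial $v^4+v^3-2v^2-3v+2$ decreases from $2$ to $-1$ on $[0,1]$, since its derivative is $(4v+3)(v^2-1)$. Let $u=0.55079\ldots$ be its root in this interval, and put

$$\lambda^*=1+u^3+u^4=1.25913\ldots \tag{5}$$

**Theorem 3.**

(a) *We have $\Lambda(\lambda^*)=1$, and $\Lambda(\lambda)>1$ for $1<\lambda<\lambda^*$. Hence every Shannon system has a $\lambda^*$-competitive list, and $\lambda^*$ is the least constant with this property.*

(b) *For $0<\varepsilon\le1$,*

$$\ln\frac1\varepsilon-\frac{\pi^2}{3}\le\Lambda(1+\varepsilon)\le\ln\Big(1+\frac1\varepsilon\Big).$$

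*Proof:* Appendix E. ∎

Thus a well-chosen list costs just under 26% in latency in the worst case. The loss decays exponentially as bandwidth is added, but no fixed bandwidth factor removes it in all systems.

### D. Role of the Rate Function

Concavity of the rate alone does not imply Lemma 1(a). For example, the convexity of $y_i$ can fail when a device has a cap on its rate. The constants then change.

**Theorem 4.** *Replace (1) by arbitrary continuous, strictly increasing, concave functions $r_i$ with $r_i(0)=0$. The greedy list is then $2$-competitive. For every $\lambda<2$, some such system has no $\lambda$-competitive list.*

*Proof:* Appendix F. ∎

### E. Choosing the Cutoff

Given a training time budget $T$, the per-round problem (P4) of [3] is to minimize $C(|\Pi|,\lfloor T/t^*(\Pi)\rfloor)$, where

$$C(m,K)=\frac{1+\sqrt{1+4\chi K^2E_m}}{2\chi K}+E_m,\qquad E_m=E+A\frac{M-m}{m}, \tag{6}$$

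and $C(m,0)=\infty$. The constants $\chi,A>0$ and $E\ge0$ describe the learning task, and $E=0$ when each round has one local update. The function $C$ is nonincreasing in $K$.

**Corollary 1.** *For every $\lambda$-competitive list, every $T$, and every function $C(m,K)$ that is nonincreasing in $K$,*

$$\min_m C\Big(m,\Big\lfloor\frac{\lambda T}{t^*(G_m)}\Big\rfloor\Big)\le\min_{\Pi\ne\emptyset}C\Big(|\Pi|,\Big\lfloor\frac{T}{t^*(\Pi)}\Big\rfloor\Big).$$

*Proof:* Given $\Pi$, take $m=|\Pi|$ and use $t^*(G_m)\le\lambda t^*(\Pi)$. ∎

One list, computed without any learning parameter, therefore matches the optimum of every such objective once the budget is multiplied by $\lambda^*$. If nested sets are not required, evaluating the objective at $t_1^\circ,\dots,t_M^\circ$ solves (P4) exactly. These statements concern the scheduling objective. They do not control the bias that selecting fast devices may cause on heterogeneous data.

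Corollary 1 uses the best cutoff, whereas [3] stops at the first increase of (6). Section IV-C shows that the difference matters.

## IV. Numerical Results

The following examples are evaluated directly from the formulas and involve no training runs.

### A. A System with Moderate SNRs

Let $S/B=1$. One device has $c=0$ and $\sigma=15$ (about 12 dB). Three devices have $c=0.18$ and $\sigma=10^4$ (40 dB). Alone, a device of the first kind takes $0.25$ and one of the second kind takes $0.2553$. The greedy list therefore starts with the low-SNR device.

For its first three devices, the shares $(0.465,0.2675,0.2675)$ give finishing times $0.4254$, $0.4261$ and $0.4261$. Hence $t^*(G_3)>0.425$. The three high-SNR devices together need only $0.3817$, so the greedy list loses more than 11%.

Algorithm 1 with $\lambda=\lambda^*$ puts the low-SNR device last. It loses 2.1% for $m=1$ and is optimal for $m=2,3,4$.

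### B. The Worst Case for All Lists

Table II shows the limiting linear system behind $\lambda^*$. It has three classes, each much more numerous than the preceding one.

**Table II. The extremal system**

| Class | Computation latency | Upload time of the whole class | Latency of the class alone | Share needed at deadline $1$ |
|---|---|---|---|---|
| 1 | 0 | 0.1158 | 0.1158 | 0.1158 |
| 2 | 0.1458 | 0.2747 | 0.4205 | 0.3216 |
| 3 | 0.5295 | 0.2647 | 0.7942 | 0.5626 |

The computation latency of each later class is $\lambda^*$ times the latency of the preceding class. A list with a ratio below $\lambda^*$ must therefore admit class 1, then almost all of class 2, and then almost all of class 3. The last column sums to $1$, so this prefix takes time $1$ in the limit. Class 3 alone takes $1/\lambda^*$.

### C. Stopping at the First Increase

In (6), take $\chi=A=1$, $E=0$ and $T=K+\frac12$ for an integer $K\ge1$. Let $n=8K$ and $M=2n$. All channels are equal, $n$ devices have $c_i=0$, and $n$ devices have $c_i=1$. The greedy list takes the fast devices first.

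As $S\to0$, the objective at $m=n$ tends to $2$. For small $S$, its value at $m=n+1$ is at least

$$\frac1{2K}+2E_{n+1}=2+\frac1{2K}-\frac4{n+1}>2.$$

The first-increase rule thus stops at some $m\le n$, where $E_m\ge1$ and the objective is at least $2$. Scheduling all devices gives $1/K$. The stopping rule alone can therefore lose a factor of $M/8$, which scanning the whole list avoids.

## V. Conclusion

We have determined the worst-case cost of scheduling FL devices from a single list on a shared frequency-division uplink. The greedy list has ratio $4/3$, the optimal ratio is $1.25913\ldots$, and a look-ahead rule attains the whole trade-off between latency and bandwidth. The upper bounds hold at all SNRs, while our matching examples require large and widely spread spectral efficiencies. The exact constants for a bounded SNR range, for randomized lists, and for devices with unequal learning value remain open.

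## Appendix A: Proof of Lemma 1

(a) With share $1/y$, device $i$ finishes at time

$$T_i(y)=c_i+\frac{Sy}{B\log_2(1+\sigma_iy)}=c_i+\frac{S\ln2}{B\sigma_i}\int_0^1(1+\sigma_iy)^v\,dv.$$

The last expression is continuous, strictly increasing, concave and unbounded on $[0,\infty)$, with $T_i(0)>0$. Its inverse on $[T_i(0),\infty)$ is convex and increasing, and vanishes at $T_i(0)$. Extending this inverse by zero gives $y_i$, which is therefore convex. Since $y_i(0)=0$, the ratio $y_i(t)/t$ is nondecreasing.

(b) Take $S/B=H$, SNRs $2^{H/s_i}$, and computation latencies $c_i+1/H$. For every $y>0$,

$$T_i^H(y)=c_i+\frac1H+\frac{Hy}{\log_2(1+2^{H/s_i}y)}\longrightarrow c_i+s_iy.$$

Since $y_i^H(t)\ge y$ is equivalent to $T_i^H(y)\le t$, it follows that $y_i^H(t)\to(t-c_i)_+/s_i$ for every $t\ge0$. The functions are monotone and the limit is continuous, so the convergence is locally uniform. This proves the claim about $\Gamma^H$. Applying (2) at times just below and just above $t^*(\Pi)$ gives the convergence of the latencies. ∎

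## Appendix B: Proof of Lemma 2

For $1\le k\le m$, define on $[0,1]$

$$f_k(t)=\begin{cases}\max_{i\notin G_{k-1}}y_i(t),&t\le a_k,\\ y_{g_k}(t),&t\ge a_k.\end{cases}$$

The two pieces are convex, and they agree at $a_k$ by Definition 2. The first piece dominates $y_{g_k}$ and equals it at $a_k$. Its left derivative there is thus at most the left derivative of $y_{g_k}$, and hence at most the right derivative of $y_{g_k}$. So $f_k$ is convex. Moreover, $f_k\ge y_{g_k}$ and $\alpha_kf_k(1)=1/\bar w_k$.

Let $F=\max_{k\le m}\alpha_kf_k$. This function is convex, with $F(0)=0$ and $F(a_1)>0$. Let $N$ be its piecewise linear interpolant at $a_0,\dots,a_m$. Then $N\ge F$ on $[0,1]$. Since $N$ is convex and its first slope is positive, it has the form (3) with $p_0>0$ and all $p_j\ge0$.

Let $\ell_k$ be the affine function that agrees with $N$ on $[a_{k-1},a_k]$. By (3), $\ell_k(1)=L_k$.

(a) Choose $r\in\{k,\dots,m\}$ with $w_r=\bar w_k$. Then $\bar w_r=\bar w_k$ and $\alpha_r=1$. For $j>r$,

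$$\alpha_jf_j(a_r)\le\max_{i\notin G_{j-1}}y_i(a_r)\le f_r(a_r).$$

Hence $F(a_r)=\alpha_jf_j(a_r)$ for some $j\le r$. For this $j$, the convex function $\alpha_jf_j-\ell_r$ is nonpositive at $a_{r-1}$ and zero at $a_r$. It is therefore nonnegative at $1$, and

$$L_k\le L_r=\ell_r(1)\le\alpha_jf_j(1)=\frac1{\bar w_j}\le\frac1{\bar w_r}=\frac1{\bar w_k}.$$

(b) The hypothesis gives $\alpha_k=1$. Let $t=t_k^\circ\le a_k$, and let $O$ be an optimal set of size $k$. Choose a bijection $\pi:\{1,\dots,k\}\to O$ with $\pi(j)=g_j$ whenever $g_j\in O$. There are two cases.

- If $g_j\in O$, then $\alpha_jy_{\pi(j)}(t)\le\alpha_jf_j(t)\le N(t)$.
- If $g_j\notin O$, then $\pi(j)\notin G_k$, so $\alpha_jy_{\pi(j)}(t)\le f_k(t)=\alpha_kf_k(t)\le N(t)$.

In both cases $\alpha_j\le N(t)\gamma_{\pi(j)}(t)$. Summing over $j$ and using $\Gamma(O,t)=1$ proves (b). ∎

## Appendix C: Proof of Theorem 1

*Upper bound.* Apply Lemma 2 with $a_k=t^*(G_k)$, scaled so that $a_m=1$. By (2), $\sum_{k\le m}w_k=1$. By Lemma 1(a), for $1\le j\le m$,

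$$\sum_{k\le j}w_k=\Gamma(G_j,1)\le a_j\Gamma(G_j,a_j)=a_j.$$

Part (b) of Lemma 2 applies at $k=m$. Together with part (a), it gives

$$N(t_m^\circ)\ge\sum_{k=1}^m\frac{w_k}{\bar w_k}\ge\sum_{k=1}^mw_kL_k=\sum_{j=0}^{m-1}p_j\sum_{k=j+1}^mw_k\ge\sum_{j=0}^{m-1}p_j(1-a_j).$$

Since $(1-a)^2-(\frac34-a)=(a-\frac12)^2$, we have

$$1-a\ge\frac{(\frac34-a)_+}{1-a}\qquad(0\le a<1),$$

with strict inequality at $a=0$. As $p_0>0$, it follows that $N(t_m^\circ)>N(3/4)$. The function $N$ is nondecreasing, so $t_m^\circ>\frac34=\frac34t^*(G_m)$.

*Lower bound.* Consider a linear system with one device having $(c,s)=(0,\frac12)$ and $m$ devices having $(c,s)=(\frac12,\frac1{4m})$. The latter devices together show that $t_m^\circ\le\frac34$. The first device is strictly the fastest on its own, so the greedy list starts with it. For $m\ge2$, the latency $t=t^*(G_m)>\frac12$ therefore solves

$$\frac1{2t}+\frac{m-1}{4m(t-\frac12)}=1.$$

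This root tends to $1$ as $m\to\infty$, so the ratio tends to $4/3$. For each fixed $m$, Lemma 1(b) supplies Shannon systems with the same first greedy choice and with latencies arbitrarily close to these. ∎

## Appendix D: Proof of Theorem 2

(a) The list is driven by deadlines satisfying $t_k^\circ\le a_k/\lambda$. Fix $m$ and apply Lemma 2. We must show that $\sum_{k\le m}w_k\le\Lambda(\lambda)$. Summation by parts and the two parts of the lemma give

$$
\begin{aligned}
\sum_{k=1}^mw_k&=\sum_{k=1}^m(\bar w_k-\bar w_{k+1})\sum_{j=1}^k\alpha_j\\
&\le\sum_{k=1}^m(\bar w_k-\bar w_{k+1})N(a_k/\lambda)\\
&=\sum_{k=1}^m\bar w_k\big[N(a_k/\lambda)-N(a_{k-1}/\lambda)\big]\\
&\le\sum_{k=1}^m\frac{N(a_k/\lambda)-N(a_{k-1}/\lambda)}{L_k}.
\end{aligned}
$$

Put $\psi_j(t)=(t/\lambda-a_j)_+/(1-a_j)$, which vanishes for $t\le a_j$. The last sum equals

$$\sum_{k=1}^m\sum_{j=0}^{k-1}\frac{p_j}{L_k}\big[\psi_j(a_k)-\psi_j(a_{k-1})\big]. \tag{7}$$

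We express (7) as an average of $\Phi_\lambda$ over grids, using the classical weighted reservoir sampling construction [13]. Mark each $j\in\{0,\dots,m-1\}$ independently with probability $p_j/L_{j+1}$. Index $0$ is always marked. Let $J_k$ be the largest marked index below $k$. For $j<k$,

$$\mathbb P(J_k=j)=\frac{p_j}{L_{j+1}}\prod_{i=j+1}^{k-1}\frac{L_i}{L_{i+1}}=\frac{p_j}{L_k}.$$

Thus (7) is the expectation of $\sum_{k=1}^m[\psi_{J_k}(a_k)-\psi_{J_k}(a_{k-1})]$.

Let $0=j_1<\dots<j_n$ be the marked indices, and put $j_{n+1}=m$. Since $J_k=j_l$ for $j_l<k\le j_{l+1}$, the random sum telescopes to

$$\sum_{l=1}^n\psi_{j_l}(a_{j_{l+1}})=\Phi_\lambda(a_{j_1},\dots,a_{j_{n+1}})\le\Lambda(\lambda).$$

This proves (a).

(b) Call a grid *reduced* if all terms of (4) are positive. The first term is always positive. If term $l\ge2$ vanishes, deleting $x_l$ does not decrease term $l-1$ and leaves the remaining terms unchanged. Every grid can therefore be reduced without decreasing $\Phi_\lambda$.

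Choose a reduced grid with $\Phi_\lambda(x)>b$. Take $\mu>\lambda$ close enough to $\lambda$, and an integer $Q\ge3$ large enough, that

$$s_l:=\frac{x_{l+1}}{\mu}-x_l>0\quad(1\le l\le n),\qquad \Big(1-\frac1{Q-1}\Big)\sum_{l=1}^n\frac{s_l}{1-x_l}>b. \tag{8}$$

As in other lower bounds for nested solutions [11], [12], we use classes of identical elements with growing sizes. Class $l$ consists of $Q^l$ linear devices with $(c,s)=(x_l,s_l/Q^l)$. Its latency is $x_l+s_l=x_{l+1}/\mu$, so

$$\lambda t^\circ_{Q^l}<x_{l+1}.$$

Suppose that a list is $(\lambda,b)$-competitive. Devices of classes above $l$ have infinite demand at time $\lambda t^\circ_{Q^l}$, so none of them lies in $G_{Q^l}$. The classes below $l$ contain fewer than $Q^l/(Q-1)$ devices in total. Hence $G_{Q^l}$ contains at least a fraction $1-1/(Q-1)$ of class $l$.

The prefix $G_{Q^n}$ thus contains at least this fraction of every class. Since $\lambda t^\circ_{Q^n}<1$, (8) gives

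$$\Gamma(G_{Q^n},\lambda t^\circ_{Q^n})\ge\Gamma(G_{Q^n},1)>b,$$

a contradiction.

Finally, approximate this system as in Lemma 1(b). If the approximating systems had $(\lambda,b)$-competitive lists for arbitrarily large $H$, one of the finitely many lists would work along a subsequence. It would then be $(\lambda,b)$-competitive in the limit, which we have just excluded. ∎

## Appendix E: Proof of Theorem 3

Write $\kappa=\lambda-1$ and $z_l=1-x_l$, so that $1=z_1>\dots>z_{n+1}=0$. Then

$$\frac{x_{l+1}/\lambda-x_l}{1-x_l}=1-\frac{\kappa+z_{l+1}}{\lambda z_l}. \tag{9}$$

(a) Let $\lambda=\lambda^*$, so that $\kappa=u^3+u^4>\frac14$.

*Reduction to three intervals.* Fix $n_0$. Temporarily allow repeated grid points, and read a term of (4) as zero when $x_l\ge1/\lambda$. Then $\Phi_\lambda$ is continuous on the compact set $0=x_1\le\dots\le x_{n_0+1}=1$, and removing repetitions does not change its value. Hence $\Phi_\lambda$ attains a maximum over grids with at most $n_0$ intervals. By Appendix D, we may take a reduced maximizer, with $n$ intervals.

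Near this maximizer, $\Phi_\lambda$ is the sum of the smooth expressions (9). Its derivatives in $z_2,\dots,z_n$ vanish, which gives $z_l^2=z_{l-1}(\kappa+z_{l+1})$. In terms of $q_l=z_{l+1}/z_l\in[0,1)$, this reads

$$q_l=q_{l-1}-\kappa/z_l\qquad(2\le l\le n).$$

If $n\ge4$, then $q_1=z_2<1$ and $\kappa>\frac14$ imply in turn

$$q_2<\tfrac34,\qquad z_3<\tfrac34,\qquad q_3<\tfrac5{12},\qquad z_4<\tfrac5{16},\qquad q_4<\tfrac5{12}-\tfrac45<0.$$

This is impossible, so $n\le3$.

*Optimization over three intervals.* Repeating the initial value $z=1$ adds zero terms to (9). We may therefore write the maximum as $3-R(z_2,z_3)/\lambda$, where $z_2,z_3>0$ and

$$R(z_2,z_3)=\kappa+z_2+\frac{\kappa+z_3}{z_2}+\frac{\kappa}{z_3}.$$

The function $R$ is convex in $(\ln z_2,\ln z_3)$, so any stationary point is a global minimum. The stationarity equations are $z_2^2=\kappa+z_3$ and $z_3^2=\kappa z_2$. They hold at

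$$z_2=u+u^2,\qquad z_3=u^2+u^3.$$

At this point, the equation defining $u$ gives

$$R=\kappa+2u^2+3u=2\kappa+2=2\lambda.$$

Since $n_0$ was arbitrary, $\Lambda(\lambda^*)\le1$.

The same point satisfies $0<z_3<z_2<1$, so it defines a grid $x$ with $\Phi_{\lambda^*}(x)=1$. When $\lambda$ decreases, the first term of $\Phi_\lambda(x)$ increases strictly and no term decreases. Hence $\Lambda(\lambda)>1$ for $1<\lambda<\lambda^*$. The statement about lists follows from Theorem 2.

(b) Let $\lambda=1+\varepsilon$. Each positive term of (4) is at most $\int_{x_l}^{x_{l+1}/\lambda}dv/(1-v)$. These intervals are disjoint and lie in $[0,1/\lambda]$, so

$$\Lambda(\lambda)\le-\ln(1-1/\lambda)=\ln(1+1/\varepsilon).$$

For the lower bound, take $n=\lfloor\varepsilon^{-1/2}\rfloor$ and $z_l=(j/n)^2$, where $j=n+1-l$. Since $\varepsilon n^2\le1$ and $\lambda\ge1$, expression (9) is at least

$$1-\frac{1+(j-1)^2}{j^2}=\frac2j-\frac2{j^2}.$$

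Summing over $j=1,\dots,n$ gives

$$\Lambda(\lambda)\ge2\ln(n+1)-\frac{\pi^2}{3}\ge\ln\frac1\varepsilon-\frac{\pi^2}{3}.\qquad∎$$

## Appendix F: Proof of Theorem 4

*Upper bound.* Relation (2) still holds, so the greedy list is still driven by $a_k=t^*(G_k)$. Where the demand is finite,

$$t\gamma_i(t)=S\cdot\frac{t}{t-c_i}\cdot\frac{\gamma_i(t)}{r_i(\gamma_i(t))}.$$

This is nonincreasing in $t$, because concavity makes $\gamma/r_i(\gamma)$ nondecreasing in $\gamma$.

Scale time so that $t_m^\circ=1$, and write

$$a_m=\sum_{k=1}^ma_m\gamma_{g_k}(a_m).$$

The indices with $a_k\le1$ form an initial segment $1,\dots,j$. If it is nonempty, it contributes $a_m\Gamma(G_j,a_m)\le a_j\le1$.

Let $\pi$ be a bijection from $\{1,\dots,m\}$ to an optimal set of size $m$, chosen as in Appendix B. Then $\pi(k)\notin G_{k-1}$. For $a_k>1$, we obtain

$$a_m\gamma_{g_k}(a_m)\le a_k\gamma_{g_k}(a_k)\le a_k\gamma_{\pi(k)}(a_k)\le\gamma_{\pi(k)}(1).$$

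These terms also sum to at most $1$, so $a_m\le2$.

*Lower bound.* For $l=1,\dots,n$, take $Q^l$ devices with $c_i=0$ and

$$r_i(\gamma)=S\,2^{-l}\min\{1,Q^l\gamma\}.$$

A device of class $l$ finishes by time $t$ exactly when $t\ge2^l$ and $\gamma\ge2^l/(Q^lt)$. Writing $l(i)$ for the class of device $i$, the least achievable latency of a set is therefore

$$t^*(\Pi)=\max\Big\{\max_{i\in\Pi}2^{l(i)},\ \sum_{i\in\Pi}(2/Q)^{l(i)}\Big\}.$$

In particular, $t^\circ_{Q^l}\le2^l$.

A list with ratio below $2$ has no device of a class above $l$ in $G_{Q^l}$. As in Appendix D, $G_{Q^n}$ then contains at least a fraction $1-1/(Q-1)$ of every class. Its latency is at least that fraction of $2^{n+1}-2$. Every list therefore has ratio at least

$$\Big(1-\frac1{Q-1}\Big)(2-2^{1-n}),$$

which tends to $2$ as $Q,n\to\infty$.

To make the rates strictly increasing, add $\delta\gamma$ to each. This changes every rate on $(0,1]$, and hence every latency, by a factor of at most $1+\delta2^n/S$. Taking $\delta$ small completes the proof. ∎

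## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] T. Nishio and R. Yonetani, "Client selection for federated learning with heterogeneous resources in mobile edge," in *Proc. IEEE ICC*, 2019.

[3] W. Shi, S. Zhou, Z. Niu, M. Jiang, and L. Geng, "Joint device scheduling and resource allocation for latency constrained wireless federated learning," *IEEE Trans. Wireless Commun.*, vol. 20, no. 1, pp. 453–467, 2021. arXiv:2007.07174.

[4] W. Shi, S. Zhou, and Z. Niu, "Device scheduling with fast convergence for wireless federated learning," in *Proc. IEEE ICC*, 2020. arXiv:1911.00856.

[5] B. Xiao, J. Zhang, W. Ni, and X. Wang, "FLARE: A new federated learning framework with adjustable learning rates over resource-constrained wireless networks," arXiv:2404.14811, 2024.

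[6] T. Chen, J. Yan, Y. Sun, S. Zhou, and Z. Niu, "FedCGD: Collective gradient divergence optimized scheduling for wireless federated learning," arXiv:2506.07581, 2025.

[7] J. Xu and H. Wang, "Client selection and bandwidth allocation in wireless federated learning networks: A long-term perspective," *IEEE Trans. Wireless Commun.*, vol. 20, no. 2, 2021. arXiv:2004.04314.

[8] A. Reisizadeh, I. Tziotis, H. Hassani, A. Mokhtari, and R. Pedarsani, "Straggler-resilient federated learning: Leveraging the interplay between statistical accuracy and system heterogeneity," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, no. 2, 2022.

[9] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, no. 3, 2003.

[10] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Comput.*, vol. 39, no. 8, 2010.

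[11] A. Bernstein, Y. Disser, and M. Groß, "General bounds for incremental maximization," arXiv:1705.10253, 2017.

[12] Y. Disser, M. Klimm, K. Schewior, and D. Weckbecker, "Incremental maximization via continuization," arXiv:2305.01310, 2023.

[13] M. T. Chao, "A general purpose unequal probability sampling plan," *Biometrika*, vol. 69, no. 3, pp. 653–656, 1982.
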